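# Clustered Linear Contextual Bandits with Knapsacks Have $K+m/p_{\min}$ Effective Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Mamakos and Song introduced linear contextual bandits with knapsacks in which $K$ arms fall into $C$ unknown clusters. They asked how far the dependence of the regret on $K$ can be reduced, and observed that their way of reducing it makes the budget $B$ depend on $K$. We answer this question for fixed $C$ and unit costs. Let $m$ be the dimension of the contexts, $p_{\min}$ the smallest cluster proportion, and $D=K+m/p_{\min}$. Every algorithm has regret $\Omega(\min\{B,\sqrt{DB}\})$ once the horizon satisfies $T\ge B\max\{2,m/(p_{\min}K)\}$. We give an algorithm that attains this rate up to logarithmic factors. Thus $D$ is the threshold budget for regret $o(B)$. For arbitrary consumption of any number of resources, the same algorithm has regret $\tilde O((1+\mathrm{OPT}/B)\sqrt{DT})$. It needs no separation between clusters, no eigenvalue condition, and no knowledge of the context distribution.

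## 1 Introduction

A decision-maker with many arms and a limited budget cannot afford to learn a separate model for each arm. An advertiser, for example, may face many population segments and be able to pay for only a few impressions in each. If the segments form a few clusters, observations can be pooled. However, the memberships must be learned from the same budget, and an arm can be tested only on the contexts that happen to arrive at it.

Deng, Mamakos and Song [DMS23] formalized this problem with $K$ arms, $C$ clusters, $m$-dimensional i.i.d. contexts, budget $B$ and horizon $T$. Their algorithm clusters one random subset of $N\approx T^{\delta_0}/p_{\min}$ arms, where $\delta_0<1/2$, and discards the rest. Their stated bound requires $B>N^2$ and contains the terms
$$\tilde O\big(Cp_{\min}^{-1}m^{3/2}T^{1-\delta_0}\big)\qquad\text{and}\qquad \mathrm{OPT}\,(1-N/K).$$
The second term is $o(\mathrm{OPT})$ only if almost all arms are kept, and then the budget must be at least about $K^2$. They prove no lower bound and leave the dependence on $K$ open. This leads to the following question:

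> *How much regret, and how much budget, do unknown cluster memberships cost?*

We show that both are governed by $D=K+m/p_{\min}$. As in [DMS23], we regard $C$ as fixed. When each play costs one unit of budget, the minimax regret is
$$\tilde\Theta\big(\min\{B,\sqrt{DB}\}\big).$$
This holds for every $T\ge 2B$ if $p_{\min}=\Omega(1)$, and for $T\ge B\max\{2,m/(p_{\min}K)\}$ in general. It is the regret of an ordinary bandit with $D$ arms and $B$ periods.

In particular, the budget must grow linearly with $K$. With balanced clusters, a budget slightly above $K+m$ suffices. If a cluster may consist of one arm, then even two clusters require a budget of order $Km$, which is the number of reward parameters when no two arms share a model.

The hard instances are elementary, and most of our work goes into showing that no context distribution is harder. Informally, the obstacle is that no single subset of arms has the right size. Exploration spread over all arms leaves each arm with too few informative observations to reveal its cluster. Exploration confined to a small subset misses contexts that are rare for each arm but, summed over all arms, frequent enough to absorb the budget.

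We therefore let the size of the subset depend on the context. Roughly, a context that should be explored with probability $q$ on every arm is explored with constant probability on a $q$-fraction of the arms. On each such subset we fit a model to every small collection of arms, and fresh observations reduce these exponentially many candidates to $C$. The logarithm of the number of candidates is nearly proportional to the number of arms taking part in each test. Hence the reduction costs only a logarithmic amount per arm, which is why $K$ and $m$ add.

### 1.1 Related Work

Bandits with knapsacks are due to [BKS18]. For general policy classes, [BLS14] showed that a budget of order $\sqrt{KT}$ can be necessary, whereas our threshold depends on $T$ only logarithmically. Ignoring the clusters and running the algorithm of [AD16] in dimension $Km$ gives regret $\tilde O((1+\mathrm{OPT}/B)Km\sqrt T)$ for $B\gtrsim KmT^{3/4}$. The reductions to regression in [HZWXZ23, SSF23] multiply the regression error by $K$, and so give no better than $\sqrt{K(K+m)T}$ here. For balanced clusters and $B=\Omega(T)$, our bound is $\tilde O(\sqrt{(K+m)T})$.

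The closest additive rates concern tabular models without budgets. For context-lumpable bandits [LLA+23], Lu and Zhang [LZ26] obtain the optimal regret $\tilde\Theta(\sqrt{r(S+K)T})$ with $S$ contexts in $r$ blocks. Graf, Thuot and Verzelen [GTV25] cluster items into two groups by querying item–feature pairs at will; see also [TCGV24]. When the groups differ in one feature, their sample complexity has the same two terms as $D$. In our problem the contexts are arbitrary vectors that cannot be requested, and exploration itself must be nearly optimal and nearly feasible.

We use several known ideas. The lower bounds follow the change-of-measure method of [ACFS02]. Policy elimination under budgets comes from [BLS14]. Planning exploration on unlabeled contexts comes from [RYZ21, ZDLB21, ZJZ21], and our clipped updates and matrix inequality are from [ZJZ21]. Moving plays onto a subset is a form of contention resolution [CVZ14]. The pairwise tests are in the tradition of [DL01]. Refining a partition without cutting a true cluster appears in [GLZ14, LLA+23]. Our proofs use no result of [DMS23].

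### 1.2 Organization

Section 2 defines the problem. Section 3 develops the planning tools, and Section 4 the clustering procedure. Section 5 gives the algorithm and its regret, and Section 6 the lower bound. Section 7 discusses what remains open. All proofs are in the appendix.

## 2 Problem Definition and Notation

We write $[n]=\{1,\dots,n\}$ and $\|x\|_V=\sqrt{x^\top Vx}$, and $e_j$ denotes a standard basis vector. The notation $O(\cdot)$ hides absolute constants. A tilde also hides powers of $C$ and of $\log(KTmd)$.

There are $K$ arms and $C\ge2$ clusters, and arm $a$ belongs to an unknown cluster $c(a)$. In period $t\in[T]$ the algorithm sees contexts $X_t=(x_t(a))_{a\in[K]}$ in $[0,1]^m$. It then chooses an arm $a_t$ or the no-op action. An arm returns $y_t(a_t)=(r_t(a_t),v_t(a_t))\in[0,1]^{1+d}$, consisting of a reward and the consumption of $d$ resources. The no-op returns zero.

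Each resource has budget $B\in[1,T]$. The process stops in the first period in which a budget is exceeded, and the reward of that period is not counted.

**Assumption 2.1 (Linearity).** The pairs $(X_t,(y_t(a))_a)$ are i.i.d. over periods, and
$$\mathbb E[y_t(a)\mid X_t]=F_{c(a)}(x_t(a)),\qquad F_c(x):=(\mu_c^\top x,\ W_c^\top x),$$
for unknown $\mu_c\in[0,1]^m$ and $W_c\in[0,1]^{m\times d}$.

**Assumption 2.2 (Exchangeability).** The unknown law of $X_t$ is invariant under permutations of the arms.

This includes the i.i.d. contexts of [DMS23], as well as a single context shared by all arms.

The algorithm knows $C$ and a number $p\le p_{\min}$, so that every cluster has at least $pK$ arms. Rounding up, we take $pK$ to be a positive integer. We set
$$D:=K+m/p.$$

### 2.1 Benchmark

A static policy $\pi$ plays arm $a$ with probability $\pi(a,X)$, where $\sum_a\pi(a,X)\le1$. Let $r(\pi)$ and $v(\pi)$ be its expected reward and consumption per period.

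**Definition 2.3 (Regret).** Let $\pi^*$ maximize $r(\pi)$ subject to $v(\pi)\le (B/T)\mathbf 1_d$, and let $\mathrm{OPT}=Tr(\pi^*)$. The regret is $\mathrm{OPT}$ minus the total reward collected.

Our upper bound uses a known number $H\in[B,T]$ such that some optimal $\pi^*$ plays an arm with probability at most $H/T$ per period. The choice $H=T$ is always allowed.

An instance has *unit costs* if every play with a nonzero context consumes one unit of the first resource. A play with context zero is equivalent to the no-op, so unit costs allow $H=B$ and imply $\mathrm{OPT}\le B$.

## 3 Preliminaries

In this section we show how to choose exploration policies from contexts alone.

### 3.1 Symmetric Constraints

The algorithm maintains a partition of the arms into *groups*. In Sections 3 and 4 we assume that every group is a union of clusters, so there are at most $C$ groups.

A function $\psi(a,X)$ is *symmetric* if it is unchanged when arms, together with their contexts, are permuted within groups. We identify a function $f$ of one context with $(a,X)\mapsto f(x(a))$. Define
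$$\langle\pi,\psi\rangle:=\frac TH\,\mathbb E_X\sum_a\pi(a,X)\psi(a,X).$$

**Definition 3.1.** A *system* is a list of at most $3+(d+1)T$ pairs $(\psi_i,b_i)$, where $\psi_i$ is symmetric, $|\psi_i|\le1$ and $|b_i|\le2$. It always contains $(0,0)$ and $(1,1)$. Put
$$\operatorname{viol}(\pi):=\max_i\big(\langle\pi,\psi_i\rangle-b_i\big).$$
The system is *valid* if $\operatorname{viol}(\pi^*)=0$.

The two mandatory pairs give $\operatorname{viol}(\pi)\ge0$ and $\langle\pi,1\rangle\le1+\operatorname{viol}(\pi)$.

Time is divided into *blocks* of $n\le T$ periods. With $\kappa$ a sufficiently large absolute constant, set
$$\delta=(2KTmd)^{-10},\qquad \Lambda=\ln(1/\delta),\qquad h=\frac{nH}{T},\qquad \theta=\frac{\sqrt{p/C}}{48\Lambda},$$
$$\eta=\kappa C^2\Lambda^3\sqrt{D/h},\qquad \varepsilon=200C^2\Lambda\,\eta .$$
We use only block lengths for which $\varepsilon\le1$, so $\eta\le1/8$.

"With high probability" means conditionally on the past and outside a union of events of probability $O(T\delta)$ each. These events are counted in Appendix D.

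### 3.2 Planning

For each group $G$, start from the size $N=\min\{|G|,\lceil8\Lambda/p\rceil\}$ and repeatedly replace $N$ by $\min\{|G|,2N\}$ until it reaches $|G|$. Each size defines a *layer* $\ell$, with group $G_\ell$, size $N_\ell$ and fraction $s_\ell=N_\ell/|G_\ell|$. A group has at most $\min\{|G|,\Lambda\}$ layers. We write
$$[x]_V:=x\cdot\min\{1,\theta/\|x\|_{V^{-1}}\}.$$

The procedure **Plan** takes a system and the contexts $X_1,\dots,X_n$ of a fresh block. It is a simulation and makes no plays. Start with $V_{\ell,1}=I/m$ and uniform weights $\lambda_1$ on the constraints. For $t=1,\dots,n$:

1. Put $w_{\ell,t}(x)=\min\{1,\|x\|_{V_{\ell,t}^{-1}}/\theta\}$ and $(\psi^t,b^t)=\sum_i\lambda_{t,i}(\psi_i,b_i)$.

2. For every $X$, let $q_t(\cdot,X)$ be the minimum-norm maximizer, over $q\ge0$ with $\sum_aq(a)\le1$, of
$$U_t(q,X)-\sum_aq(a)\psi^t(a,X),\qquad U_t(q,X):=\sum_\ell\sum_{a\in G_\ell}\min\{q(a),s_\ell\}\,w_{\ell,t}(x(a)).$$

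3. Update
$$V_{\ell,t+1}=V_{\ell,t}+\sum_{a\in G_\ell}\min\{q_t(a,X_t),s_\ell\}\,[x_t(a)]_{V_{\ell,t}}[x_t(a)]_{V_{\ell,t}}^\top .$$

4. Put $z_{t,i}=\sum_aq_t(a,X_t)\psi_i(a,X_t)-b_iH/T$ and $\lambda_{t+1,i}\propto\lambda_{t,i}\exp(z_{t,i}\sqrt{\Lambda/h})$.

The output consists of $\bar\pi=\frac1n\sum_tq_t$, the estimate $\widehat{\operatorname{viol}}=\max_i\frac1h\sum_tz_{t,i}$, and the final matrices $V_\ell=V_{\ell,n+1}$ with their widths $w_\ell=w_{\ell,n+1}$. The objective in step 2 is concave, so its minimum-norm maximizer is unique. Hence $\bar\pi$ is symmetric.

Assign each pair $(a,X)$ to the first layer of the group of $a$ for which $\bar\pi(a,X)\le s_\ell/2$ or $s_\ell=1$. Let $\mathbb 1_\ell(a,X)$ indicate assignment to $\ell$, and put $w=\sum_\ell\mathbb 1_\ell w_\ell$. Consecutive fractions differ by a factor of at most two. Therefore, unless $\ell$ is the first layer of its group,
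$$\mathbb 1_\ell(a,X)=1\quad\Longrightarrow\quad\bar\pi(a,X)\ge s_\ell/4.\tag{1}$$

**Lemma 3.2.** For any system, the following hold with high probability.

a) For every policy $\pi$, we have $\operatorname{viol}(\bar\pi)+\frac12\langle\pi,w\rangle\le\operatorname{viol}(\pi)+\eta$.

b) $|\widehat{\operatorname{viol}}-\operatorname{viol}(\bar\pi)|\le\eta$.

c) For every layer, $V_\ell\preceq2I/m+4\Sigma_\ell$, where
$$\Sigma_\ell:=n\,\mathbb E_X\sum_{a\in G_\ell}\min\{\bar\pi(a,X),s_\ell\}\,[x(a)]_{V_\ell}[x(a)]_{V_\ell}^\top .$$

The procedure **Maximize**$(\psi)$ takes a symmetric $\psi$ with values in $[0,1]$. For each multiple $u$ of $\eta$ in $[0,2]$, it runs Plan with the extra constraint $(-\psi,-u)$. It returns the largest $u$ with $\widehat{\operatorname{viol}}\le6\eta$, together with the corresponding policy $\pi_\psi$. All these runs may share one block.

**Lemma 3.3.** For a valid system, with high probability,
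$$\operatorname{viol}(\pi_\psi)\le7\eta,\qquad \langle\pi_\psi,\psi\rangle\ge u-7\eta,$$
and $u\ge\langle\pi,\psi\rangle-\eta$ for every $\pi$ with $\operatorname{viol}(\pi)\le4\eta$.

## 4 Clustering on Subsets of Every Size

In this section we fix a valid system and an output of Plan that satisfies Lemma 3.2. We construct an estimate that is accurate under every nearly feasible policy.

### 4.1 Moving Plays onto a Subset

The first lemma raises the rate of play on a subset by a factor of order $1/s_\ell$, until that rate saturates. It leaves the value of every constraint unchanged.

**Lemma 4.1.** Let $\mathcal S\subseteq G_\ell$ have $N_\ell$ arms. There is a policy $\pi^{\mathcal S}$, computable from $\bar\pi$, such that $\operatorname{viol}(\pi^{\mathcal S})=\operatorname{viol}(\bar\pi)$ and
$$\mathbb E_X\big[\pi^{\mathcal S}(a,X)\phi(a,X)\big]\ge\tfrac14\,\mathbb E_X\big[\min\{1,\bar\pi(a,X)/s_\ell\}\,\phi(a,X)\big]$$
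for every $a\in\mathcal S$ and every symmetric $\phi\ge0$.

### 4.2 Short Lists

For each layer, draw $\mathcal S\subseteq G_\ell$ of size $N_\ell$ uniformly at random, and play $\pi^{\mathcal S}$ for two blocks. Let $k=1$ in the first layer of a group, and $k=\lceil pN_\ell/(2C)\rceil$ otherwise.

Every $k$-subset $A\subseteq\mathcal S$ gives one *candidate* for the functions $F_c$. It is the ridge regression, with regularizer $I/m$, on the first-block observations of the arms in $A$, with predictions clipped to $[0,1]^{1+d}$. The second block is used to select a list $\mathcal L_\ell$ of at most $C$ candidates.

*First layer of a group.* Call candidates $f,g$ *close* if $\|f-g\|_\infty\le2w_\ell$ at every context seen in the second block. Choose any list such that every candidate is close to one of its members.

*Other layers.* For candidates $f,g$, let $j=j_{fg}(x)$ be the first coordinate that attains $\|f(x)-g(x)\|_\infty$. Put
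$$\Delta_{fg}=\|f-g\|_\infty\,\mathbb 1\big[\|f-g\|_\infty>4w_\ell\big],$$
$$S_A(f,g)=\sum\mathbb 1[\Delta_{fg}(x)>0]\,\big((y_j-f_j(x))^2-(y_j-g_j(x))^2\big).$$
The sum is over the second-block observations $(x,y)$ of the arms in $A$. Choose any coloring of $\mathcal S$ with $C$ colors, and candidates $f^1,\dots,f^C$, such that
$$S_A(f^i,g)\le4k\Lambda\quad\text{for all }i,\text{ all candidates }g,\text{ and all }k\text{-subsets }A\text{ of color }i.\tag{2}$$
The list consists of $f^1,\dots,f^C$.

**Lemma 4.2.** With high probability these choices exist. Moreover, for every layer $\ell$ and every cluster $c$ in $G_\ell$, there is $f_{\ell,c}\in\mathcal L_\ell$ such that
$$\big\langle\pi,\ \mathbb 1_\ell\|f_{\ell,c}-F_c\|_\infty\big\rangle\le81\eta\qquad\text{whenever }\operatorname{viol}(\pi)\le7\eta .$$

### 4.3 Splitting the Groups

For each layer $\ell$ and each ordered pair $f,g\in\mathcal L_\ell$, let $\pi_{\ell fg}$ be the policy returned by Maximize$(\mathbb 1_\ell\|f-g\|_\infty)$. Play it for one block. For each $a\in G_\ell$, compute
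$$Y_a(\ell,f,g)=\frac{|G_\ell|}{h}\sum_{t:\,a_t=a}\mathbb 1_\ell(a,X_t)\,\operatorname{sign}\big(f_j(x)-g_j(x)\big)\,\big(f_j(x)-y_j\big),$$
where $x=x_t(a)$, $y=y_t(a)$ and $j=j_{fg}(x)$.

Join two arms of a group if all their statistics differ by at most $2\eta$. The connected components are the new groups.

In each new group pick an arm $a_0$. For each layer $\ell$ of its old group, select the $f\in\mathcal L_\ell$ that minimizes $\max_gY_{a_0}(\ell,f,g)$. For the arms $a$ of the new group, set $\hat F(a,X)=f(x(a))$ whenever $\mathbb 1_\ell(a,X)=1$. The function $\hat F$ is symmetric with respect to the new groups.

**Lemma 4.3.** With high probability the new groups are unions of clusters, and
$$\big\langle\pi,\ \|\hat F-F\|_\infty\big\rangle\le\varepsilon\qquad\text{whenever }\operatorname{viol}(\pi)\le4\eta,$$
where $F(a,X)=F_{c(a)}(x(a))$.

## 5 Algorithm

The algorithm runs in epochs. The block length is multiplied by four after each epoch, so $\eta$ and $\varepsilon$ are halved.

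Every epoch after the first begins by tightening the system. Let $\hat F=(\hat r,\hat v)$ be the estimate from the previous epoch, and $\varepsilon'=2\varepsilon$ its accuracy. First add the constraints $(\hat v_j,\ B/H+\varepsilon')$ for $j\in[d]$. Then obtain $u$ from Maximize$(\hat r)$ and add
$$(-\hat r,\ \varepsilon'-\omega),\qquad \omega:=\frac{(u-2\varepsilon')_+}{1+3\varepsilon'H/B}.\tag{3}$$

**Algorithm 1.**

1. Start with the single group $[K]$, the system $\{(0,0),(1,1)\}$, and the smallest integer $n$ for which $\varepsilon\le1$.
2. Repeat until the process ends:
   1. Except in the first epoch, tighten the system (one planning block).
   2. Run Plan (one planning block).
   3. Build the short lists (two blocks per layer).
   4. Split the groups and form $\hat F$ (one planning block, then one block per triple $(\ell,f,g)$).
   5. Set $n\leftarrow4n$.

During a planning block the algorithm keeps playing the policy it played last, initially the no-op. If a required choice does not exist, it plays the no-op from then on.

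**Lemma 5.1.** With high probability, the system stays valid and the groups stay unions of clusters. Moreover, every policy $\pi$ played in an epoch with accuracy $\varepsilon$ satisfies $\langle\pi,1\rangle\le2$ and
$$Tr(\pi)\ge\mathrm{OPT}-O(\varepsilon H)\Big(1+\frac{\mathrm{OPT}}B\Big),\qquad Tv(\pi)\le\big(B+O(\varepsilon H)\big)\mathbf 1_d .$$

**Theorem 5.2.** Under Assumptions 2.1 and 2.2, with probability $1-O(1/T)$, the regret of Algorithm 1 is
$$O\left(C^7\Lambda^5\Big(1+\frac{\mathrm{OPT}}B\Big)\sqrt{\Big(K+\frac mp\Big)H}\right).$$

With $H=T$ this is a $\sqrt T$ bound against the benchmark that uses all $K$ arms, and it requires no lower bound on the budget. With unit costs it is $\tilde O(\sqrt{DB})$. We have not optimized the powers of $C$ and $\Lambda$.

## 6 Lower Bound

**Theorem 6.1.** Let $K\ge C\ge2$ and $m\ge2$. Let $p\le1/C$ with $pK$ a positive integer, and let $B$ be a positive integer with $T\ge2B$. For every algorithm there is a unit-cost instance with $p_{\min}\ge p$ on which the expected regret is
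$$\Omega\left(\min\left\{B,\ \sqrt{B\Big(K+m+\min\Big\{\frac mp,\frac{KT}B\Big\}\Big)}\right\}\right).$$
The instance has one resource, contexts that are i.i.d. across arms and periods, and $\|\mu_c-\mu_{c'}\|\ge1/C$ for $c\ne c'$. The bound holds even if the context distribution is known.

The term $K$ arises when useful contexts are so rare that every good arm is needed to spend the budget well. The term $m/p$ arises when one small cluster is good on one unknown context. If the horizon is long, that single combination can absorb the whole budget.

Combining Theorems 5.2 and 6.1 gives the main result.

**Corollary 6.2.** Fix $C$. In the setting of Theorem 6.1, suppose that $T\ge Bm/(pK)$ or $p=\Omega(1)$. Then the minimax expected regret over unit-cost instances is
$$\tilde\Theta\big(\min\{B,\sqrt{(K+m/p)B}\}\big).$$
In particular, the worst-case regret is $\Omega(B)$ if $B=O(D)$, and regret $o(B)$ is achievable if $B/(D\Lambda^{10})\to\infty$.

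The additive rate depends on the arms having the same context distribution.

**Proposition 6.3.** Suppose the contexts are independent across arms but need not be identically distributed. For even $K$, $m\ge2$, integer $B$ and $T\ge mB$, the minimax regret with unit costs is $\Omega(\min\{B,\sqrt{KmB}\})$, even with two clusters of equal size.

## 7 Discussion

The dependence on $K$ in [DMS23] cannot be removed from the regret or from the budget. It can be reduced to a square root in the regret and to a nearly linear term in the budget.

Our results have three limitations. First, the bounds are shown to match only for fixed $C$ and unit costs. Even there a gap remains when the clusters are unbalanced and $T\ll Bm/(pK)$. Second, Algorithm 1 enumerates subsets and colorings, so it is not computationally efficient. Third, the hard instances meet the separation assumption of [DMS23] through a coordinate that the contexts never use. Separation combined with a lower bound on the context covariance may allow smaller regret.

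# Appendix

Appendix A collects probability tools. Appendices B, C, D and E contain the proofs for Sections 3, 4, 5 and 6.

## A Probability Tools

We write $\mathbb E_{t-1}$ for expectation given the past.

**Lemma A.1.** Let $\xi_t\in[-1,1]$ be adapted, and fix $\gamma\in(0,1]$. With probability at least $1-2\delta$,
$$\Big|\sum_{t\le n}(\xi_t-\mathbb E_{t-1}\xi_t)\Big|\le\gamma\sum_{t\le n}\mathbb E_{t-1}\xi_t^2+\frac\Lambda\gamma .$$

*Proof.* Since $e^u\le1+u+u^2$ for $u\le1$, we have $\mathbb E_{t-1}e^{\pm\gamma\xi_t}\le\exp(\pm\gamma\mathbb E_{t-1}\xi_t+\gamma^2\mathbb E_{t-1}\xi_t^2)$. Apply Markov's inequality to the two resulting supermartingales. ∎

The next lemma is a version of [ZJZ21, Lemma 1]. We include a proof for the constants used here.

**Lemma A.2.** Let $n\le T$. Let $P_1\preceq\dots\preceq P_n$ be predictable positive definite $m\times m$ matrices, and let $Z_t$ be adapted with $0\preceq Z_t\preceq P_t$. With probability at least $1-2\delta$,
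$$\tfrac12\sum_t\mathbb E_{t-1}Z_t-2\Lambda P_n\ \preceq\ \sum_tZ_t\ \preceq\ 2\sum_t\mathbb E_{t-1}Z_t+2\Lambda P_n .$$

*Proof.* Let $R_t=\sum_{i\le t}(Z_i-2\mathbb E_{i-1}Z_i)$ and $\Phi_t=\operatorname{tr}\exp(P_t^{-1/2}R_tP_t^{-1/2})$, with $\Phi_0=m$.

If $0\preceq Z\preceq I$, then $\log\mathbb Ee^Z\preceq2\mathbb EZ$. For a fixed symmetric $A$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{A+Z}\le\operatorname{tr}\exp(A+\log\mathbb Ee^Z)$ [Tro12, Corollary 3.3]. Therefore
$$\mathbb E_{t-1}\Phi_t\le\operatorname{tr}\exp(P_t^{-1/2}R_{t-1}P_t^{-1/2})\le\Phi_{t-1}+m .$$
For the last step, apply the Courant–Fischer formula to $z^\top Rz/z^\top Pz$. It shows that increasing $P$ cannot increase the positive part of any eigenvalue.

Thus $\mathbb E\Phi_n\le(n+1)m\le1/\delta$, and Markov's inequality gives the upper bound. The lower bound is proved in the same way, with increments $\frac12\mathbb E_{t-1}Z_t-Z_t$ and the inequality $\log\mathbb Ee^{-Z}\preceq-\frac12\mathbb EZ$. ∎

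## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

Let $\gamma=\sqrt{\Lambda/h}\le1/3$, $\nu=1+\langle\bar\pi,1\rangle$ and $Q_t=\sum_aq_t(a,X_t)$.

*Concentration.* If $|\xi_t|\le Q_t$, then $\sum_t\mathbb E_{t-1}\xi_t^2\le h\langle\bar\pi,1\rangle$. Lemma A.1 therefore gives
$$\Big|\sum_t(\xi_t-\mathbb E_{t-1}\xi_t)\Big|\le\gamma h\nu.\tag{4}$$
Apply this to $\sum_aq_t\psi_i$ for each $i$, to $\sum_aq_t\psi^t$, and to the contribution of each layer to $U_t$, all evaluated at $X_t$. In particular,
$$\sum_tQ_t\le2h\nu,\qquad|\widehat{\operatorname{viol}}-\operatorname{viol}(\bar\pi)|\le\gamma\nu.\tag{5}$$

*The weights.* We have $|z_{t,i}|\le3$ and $z_{t,i}^2\le2Q_t+8H/T$. There are at most $e^\Lambda$ constraints, so the standard exponential-weights inequality gives
$$\max_i\sum_tz_{t,i}\le\sum_{t,i}\lambda_{t,i}z_{t,i}+\gamma\sum_{t,i}\lambda_{t,i}z_{t,i}^2+\frac\Lambda\gamma\le\sum_{t,i}\lambda_{t,i}z_{t,i}+13\gamma h\nu .$$
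By (4) and (5),
$$\operatorname{viol}(\bar\pi)\le\frac1n\sum_t\big(\langle q_t,\psi^t\rangle-b^t\big)+15\gamma\nu.\tag{6}$$

*The widths.* Each increment satisfies $\operatorname{tr}\big(V_{\ell,t}^{-1}(V_{\ell,t+1}-V_{\ell,t})\big)\le\theta^2\le1$. Also, $\ln\det(I+Z)\ge\frac12\operatorname{tr}Z$ when $Z\succeq0$ and $\operatorname{tr}Z\le1$. Hence
$$\theta^2\sum_t\sum_{a\in G_\ell}\min\{q_t(a,X_t),s_\ell\}\,w_{\ell,t}(x_t(a))^2\le2\ln\det(mV_\ell)\le2m\ln(1+nm)\le m\Lambda .$$
There are at most $C\Lambda$ layers. By Cauchy–Schwarz, (4) and (5),
$$\bar U:=\frac1h\sum_t\mathbb E_X\,U_t(q_t(\cdot,X),X)\le C\Lambda\left(\frac1\theta\sqrt{\frac{2\nu m\Lambda}h}+\gamma\nu\right).\tag{7}$$

*Comparison with an arbitrary policy.* Fix $\pi$ and $X$. At $q$, the one-sided derivative of $\min\{q(a),s\}$ in the direction $\pi-q$ is at least
$$\pi(a)\,\mathbb 1[q(a)<s\text{ or }s=1]-\min\{q(a),s\}.$$
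The optimality of $q_t$ therefore implies
$$\sum_\ell\sum_{a\in G_\ell}\pi(a)\,\mathbb 1[q_t(a)<s_\ell\text{ or }s_\ell=1]\,w_{\ell,t}(x(a))\le U_t(q_t,X)+\sum_a\big(\pi(a)-q_t(a)\big)\psi^t(a,X).$$
If $\mathbb 1_\ell(a,X)=1$, then $s_\ell=1$ or $\bar\pi(a,X)\le s_\ell/2$. In both cases the indicator on the left equals one for at least half of the values of $t$. Moreover $w_{\ell,t}\ge w_\ell$. Averaging over $t$ and over a fresh $X$ gives
$$\tfrac12\langle\pi,w\rangle\le\bar U+\operatorname{viol}(\pi)-\frac1n\sum_t\big(\langle q_t,\psi^t\rangle-b^t\big).$$
This step is deterministic, so it holds for all $\pi$ at once. With (6) and (7), and $\kappa$ large enough, we obtain
$$\operatorname{viol}(\bar\pi)+\tfrac12\langle\pi,w\rangle\le\operatorname{viol}(\pi)+\eta\nu/5 .$$
Taking $\pi=0$ gives $\nu\le2+\operatorname{viol}(\bar\pi)\le4+\nu/40$, so $\nu\le5$. This proves a), and then (5) proves b).

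*Part c).* Apply Lemma A.2 to the increments of $V_{\ell,t}$, with $P_t=\theta^2V_{\ell,t}$. Clipping with $V_\ell$ shrinks a vector no more than clipping with $V_{\ell,t}$ does, and $\min\{\cdot,s_\ell\}$ is concave. Hence the conditional means of the increments sum to at most $\Sigma_\ell$. It follows that
$$V_\ell\preceq I/m+2\Sigma_\ell+2\Lambda\theta^2V_\ell .$$
Since $2\Lambda\theta^2\le1/2$, this gives c). ∎

### B.2 Proof of Lemma 3.3

Apply Lemma 3.2 to every augmented system. Suppose $\operatorname{viol}(\pi)\le4\eta$, so that $0\le\langle\pi,\psi\rangle\le2$.

For a grid value $u'\le\langle\pi,\psi\rangle$, the policy $\pi$ has augmented violation at most $4\eta$. The output of that run therefore has augmented violation at most $5\eta$, and its estimate is at most $6\eta$. So $u'$ is accepted. Taking $\pi=\pi^*$ shows that some value is accepted, and in general $u\ge\langle\pi,\psi\rangle-\eta$.

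By Lemma 3.2 b), the returned policy has augmented violation at most $7\eta$. This gives the other two claims. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

Fix $X$ and write $s=s_\ell$. For $a\in G_\ell$ let $u_a=\frac12\min\{1,\bar\pi(a)/s\}$. For all arms $a$, put
$$\zeta_{\mathcal S}(a)=\mathbb 1[a\in\mathcal S]\;u_a\prod_{a'\in\mathcal S\setminus\{a\}}(1-u_{a'}).$$
This is the probability that $a$ is the only active arm when each $a'\in\mathcal S$ is activated independently with probability $u_{a'}$. Hence $\sum_a\zeta_{\mathcal S}(a)\le1$.

Let $\bar\zeta$ be the average of $\zeta_{\mathcal S}$ over all $N_\ell$-subsets of $G_\ell$. It vanishes outside $G_\ell$, and on $G_\ell$ it satisfies $\bar\zeta(a)\le su_a\le\bar\pi(a)/2$. Define
$$\pi^{\mathcal S}(a)=\zeta_{\mathcal S}(a)+\Big(1-\sum_{a'}\zeta_{\mathcal S}(a')\Big)\frac{\bar\pi(a)-\bar\zeta(a)}{1-\sum_{a'}\bar\zeta(a')}.$$
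These numbers are nonnegative and sum to at most one. Their average over $\mathcal S$ is $\bar\pi(a)$.

For symmetric $\psi$, exchangeability implies that $\langle\pi^{\mathcal S},\psi\rangle$ does not depend on $\mathcal S$. It therefore equals $\langle\bar\pi,\psi\rangle$, which proves the first claim.

Likewise, $\mathbb E_X[\zeta_{\mathcal S}(a)\phi(a,X)]$ is the same for all $\mathcal S\ni a$. For a uniform $\mathcal S\ni a$, any other arm of $G_\ell$ lies in $\mathcal S$ with probability at most $s$. Thus
$$\mathbb E[\zeta_{\mathcal S}(a)\mid a\in\mathcal S]\ge u_a\Big(1-s\sum_{a'\in G_\ell}u_{a'}\Big)\ge\frac{u_a}2 .$$
Since $\pi^{\mathcal S}\ge\zeta_{\mathcal S}$, the second claim follows. ∎

### C.2 Proof of Lemma 4.2

Fix a layer. Every $\pi$ with $\operatorname{viol}(\pi)\le7\eta$ has $\langle\pi,1\rangle\le2$ and, by Lemma 3.2 a), $\langle\pi,w\rangle\le16\eta$.

With high probability, every cluster in $G_\ell$ has at least $pN_\ell/2$ arms in $\mathcal S$. This is immediate if $\mathcal S=G_\ell$. Otherwise $pN_\ell\ge8\Lambda$, and it follows from the Chernoff bound for sampling without replacement.

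*Accurate candidates.* Call $g$ *accurate for $c$* if $\|g-F_c\|_\infty\le w_\ell$ at all contexts of $X$, except for a set of $X$ of probability at most $\delta$. Let $A\subseteq\mathcal S$ be a $k$-subset of cluster $c$, fixed before the first block. We claim that its candidate is accurate with high probability.

Let $\alpha=p/(36C\Lambda)$. Then $k/(4N_\ell)\ge\alpha$ in every layer, and $\theta^2=\alpha/(64\Lambda)$. Apply Lemma 4.1 to $\phi=(z^\top[x(a)]_{V_\ell})^2$ for each vector $z$. It shows that the expected sum of $[x]_{V_\ell}[x]_{V_\ell}^\top$ over the first-block plays of $A$ is at least $\alpha\Sigma_\ell$.

By Lemma A.2 and Lemma 3.2 c), the ridge matrix $M_A=I/m+\sum xx^\top$ then satisfies
$$M_A\succeq\frac Im+\frac\alpha2\Sigma_\ell-2\Lambda\theta^2V_\ell\succeq\frac\alpha{16}V_\ell .$$

The policy is fixed during the block, so the noise terms are independent and centered given all contexts and actions. Fix a point $x$ and an output coordinate. The ridge bias is at most $\|x\|_{M_A^{-1}}$, because the parameter has norm at most $\sqrt m$. By Hoeffding's inequality, the noise contributes at most $\sqrt{3\Lambda/2}\,\|x\|_{M_A^{-1}}$, except with probability $2\delta^3$. The error is thus at most
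$$2\sqrt\Lambda\,\|x\|_{M_A^{-1}}\le\|x\|_{V_\ell^{-1}}/\theta .$$
After clipping it is also at most one, since exchangeability gives $F_c(x(a))\in[0,1]^{1+d}$ almost surely for every arm $a$.

For a fresh $X$, the probability of a failure at some arm and coordinate is at most $2K(d+1)\delta^3\le\delta^2$. Markov's inequality proves the claim.

We now condition on the first block. The exceptional set of an accurate candidate is hit in the second block with probability at most $T\delta$. It contributes at most $T\delta$ to $\langle\pi,\phi\rangle$ for any $\phi$ with values in $[0,1]$.

*First layer.* Here $k=1$, so with high probability every candidate is accurate for the cluster of its arm. Candidates from the same cluster are then close, and one candidate per cluster is a permitted list.

Suppose two candidates differ by more than $2w_\ell$ at some context of $X$ with probability above $\Lambda/n$. Then they are close with probability at most $\delta$, so with high probability no such pair is close. Given $c$, let $f_{\ell,c}$ be a member of the list that is close to a candidate from cluster $c$. Then
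$$\langle\pi,\mathbb 1_\ell\|f_{\ell,c}-F_c\|_\infty\rangle\le3\langle\pi,w\rangle+\Lambda/h+T\delta\le81\eta .$$

*Other layers.* For each cluster $c$ in $G_\ell$, let $g_c$ be the candidate of its first $k$ arms in $\mathcal S$. It is accurate with high probability. Fix any candidate $f$ and any $k$-subset $A\subseteq\mathcal S$ of cluster $c$, and write $\Delta=\Delta_{fg_c}$.

Consider a summand $Z$ of $S_A(f,g_c)$, conditionally on the action and on a nonexceptional $X$ with $\Delta>0$. It ranges over an interval of length $2\Delta$, and its mean is
$$\Delta^2+2(g_c-f)_j\,(F_c-g_c)_j\ge\Delta^2-2\Delta w_\ell\ge\Delta^2/2 .$$
Hoeffding's lemma gives $\mathbb Ee^{-Z/2}\le e^{-\Delta^2/8}\le1-\Delta^2/16$.

Let $S'$ be $S_A(f,g_c)$ with the exceptional periods omitted. Let $Q$ be the expected sum of $\Delta^2$ over the nonexceptional second-block plays of $A$. By independence across periods, $\mathbb Ee^{-S'/2}\le e^{-Q/16}$. Therefore
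$$\Pr[S'<Q/8-4k\Lambda]\le e^{-2k\Lambda}.$$
There are at most $K^{2k}$ pairs $(A,f)$, and $K^{2k}e^{-2k\Lambda}\le\delta$. So with high probability, simultaneously for all of them,
$$S_A(f,g_c)\ge Q/8-4k\Lambda.\tag{8}$$

Since $S_A(g_c,f)=-S_A(f,g_c)$, inequality (8) shows that the true coloring with the candidates $g_c$ satisfies (2). Thus a solution exists.

Now take any solution of (2). By pigeonhole, some $k$-subset $A$ of cluster $c$ has a single color $i$. Put $f_{\ell,c}=f^i$. For $f=f^i$, inequalities (2) and (8) give $Q\le64k\Lambda$. On the other hand, Lemma 4.1, (1) and symmetry give, for every $a\in G_\ell$,
$$Q\ge\frac{kn}{16}\,\mathbb E_X\big[\mathbb 1_\ell(a,X)\Delta(x(a))^2\big]-n\delta .$$
The factor $k$ cancels, so this expectation is $O(\Lambda/n)$. Since $\pi(a,X)\le1$, summing over the arms yields
$$\langle\pi,\mathbb 1_\ell\Delta^2\rangle=O(K\Lambda/h).$$
Finally, $\|f_{\ell,c}-F_c\|_\infty\le\Delta+5w_\ell$ outside the exceptional set. By Cauchy–Schwarz,
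$$\langle\pi,\mathbb 1_\ell\|f_{\ell,c}-F_c\|_\infty\rangle\le O\big(\sqrt{K\Lambda/h}\big)+80\eta+T\delta\le81\eta .\qquad∎$$

### C.3 Proof of Lemma 4.3

The policy $\pi_{\ell fg}$ is symmetric and has violation at most $7\eta$. So for an arm $a$ in cluster $c$, the mean of $Y_a(\ell,f,g)$ is
$$\bar Y_c(\ell,f,g)=\big\langle\pi_{\ell fg},\ \mathbb 1_\ell\,\operatorname{sign}(f_j-g_j)\,(f-F_c)_j\big\rangle .$$
The expected number of plays of $a$ in the block is at most $2h/|G_\ell|$. Lemma A.1 with $\gamma=\sqrt{\Lambda|G_\ell|/h}$ gives
$$|Y_a-\bar Y_{c(a)}|\le3\sqrt{K\Lambda/h}\le\eta .$$

Arms of the same cluster are therefore joined, so the new groups are unions of clusters. A shortest path in the graph contains at most two arms of each cluster. Hence corresponding statistics within a new group differ by at most $4C\eta$.

Fix a layer, suppress it in $Y$ and $\bar Y$, and write $f_c=f_{\ell,c}$. Lemma 4.2 implies
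$$\bar Y_c(f_c,g)\le81\eta,\qquad \bar Y_c(f,f_c)\ge\langle\pi_{\ell ff_c},\mathbb 1_\ell\|f-f_c\|_\infty\rangle-81\eta .$$
By the first inequality with $c=c(a_0)$, the function $f$ selected for a new group has $\max_gY_{a_0}(f,g)\le82\eta$. Thus $\bar Y_c(f,f_c)\le(83+4C)\eta$ for every cluster $c$ in that group. The second inequality now gives
$$\langle\pi_{\ell ff_c},\mathbb 1_\ell\|f-f_c\|_\infty\rangle\le(164+4C)\eta .$$

By Lemma 3.3, the same bound holds with an extra $8\eta$ for every $\pi$ with $\operatorname{viol}(\pi)\le4\eta$. Using Lemma 4.2 once more,
$$\langle\pi,\mathbb 1_\ell\|f-F_c\|_\infty\rangle\le(253+4C)\eta\le200C\eta .$$
This bounds the contribution of cluster $c$ and layer $\ell$ to $\langle\pi,\|\hat F-F\|_\infty\rangle$. There are at most $C\Lambda$ such pairs. ∎

## D Proofs for Section 5

We analyze the run that continues to period $T$ regardless of the budget. It agrees with the actual run until a budget is exceeded.

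### D.1 Proof of Lemma 5.1

We use induction over epochs. The initial system is valid by the definition of $H$. Refining the groups preserves the symmetry of old constraints, and Lemma 4.3 keeps the groups unions of clusters.

Consider an epoch after the first. Its system contains the previous one, and $7\eta\le4(2\eta)$. So by Lemma 4.3, the previous estimate has error at most $\varepsilon'$ under every policy whose current violation is at most $7\eta$. It also has error at most $\varepsilon'$ under $\pi^*$, so $\pi^*$ satisfies the new consumption constraints. Note that $7\eta\le\varepsilon'$.

By Lemma 3.3, the policy $\pi^+$ returned by Maximize$(\hat r)$ satisfies
$$Tv(\pi^+)\le(B+3\varepsilon'H)\mathbf 1_d,\qquad Tr(\pi^+)\ge(u-2\varepsilon')H .$$
Dividing $\pi^+$ by $1+3\varepsilon'H/B$ makes it feasible for the benchmark. Hence $\omega H\le\mathrm{OPT}$, and $\pi^*$ satisfies (3). The system remains valid.

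Lemma 3.3 applied to $\pi^*$ also gives $u\ge\mathrm{OPT}/H-2\varepsilon'$. Therefore
$$\omega\ge\mathrm{OPT}/H-4\varepsilon'-3\varepsilon'\,\mathrm{OPT}/B .$$

Every policy newly adopted in this epoch has violation at most $7\eta$, by Lemmas 3.2, 3.3 and 4.1. It therefore satisfies $\langle\pi,1\rangle\le2$ and
$$Tr(\pi)\ge(\omega-3\varepsilon')H,\qquad Tv(\pi)\le(B+3\varepsilon'H)\mathbf 1_d .$$
These are the claimed bounds. From the third epoch on, a policy carried over from the previous epoch satisfies them with $\varepsilon'$ doubled.

In the first two epochs, the minimality of the initial $n$ gives $\varepsilon\ge1/3$. There the bounds follow from $\langle\pi,1\rangle\le2$ and $\mathrm{OPT}\le H$. ∎

### D.2 Proof of Theorem 5.2

If the initial block length exceeds $T$, then $H=O(C^4\Lambda^4\sqrt{DH})$, and the claim follows from $\mathrm{OPT}\le H$. Assume otherwise.

There are at most $T$ epochs. Each makes $O(K^3T)$ calls to Plan, and each call involves $O(dT+K)$ failure events. The other steps add $O(K^4)$ events per epoch. The total failure probability is $O(K^4T^4d\,\delta)=O(1/T)$.

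An epoch has $O(C^3\Lambda)$ blocks, and $h\varepsilon=O(C^4\Lambda^4\sqrt{Dh})$. The values of $h$ grow geometrically, and every epoch that begins has $h\le4H$. Hence the sum of $\varepsilon H/T$ over all periods is $O(C^7\Lambda^5\sqrt{DH})$.

Apply Lemma A.1 with $\gamma=\sqrt{\Lambda/H}$. Since $\langle\pi,1\rangle\le2$ throughout, the reward and each consumption up to a fixed period differ from the sums of their conditional means by at most $3\sqrt{\Lambda H}$.

By Lemma 5.1 there is thus a deterministic $E=O(C^7\Lambda^5\sqrt{DH})$ with the following property. For any fixed $t$, with high probability, the first $t$ periods consume at most $tB/T+E$ of each resource and earn at least
$$\frac tT\,\mathrm{OPT}-\Big(1+\frac{\mathrm{OPT}}B\Big)E .$$

If $E\ge B$, the regret is at most $\mathrm{OPT}\le E\,\mathrm{OPT}/B$. Otherwise take $t=\lfloor T(1-E/B)\rfloor$. No budget is exceeded by period $t$, and rewards are nonnegative. The regret is therefore at most $1+E\,\mathrm{OPT}/B+(1+\mathrm{OPT}/B)E$. ∎

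## E Proofs for Section 6

### E.1 Proof of Theorem 6.1

All contexts lie in $\{0,e_1,\dots,e_{m-1}\}$. Consumption is deterministic with $W_c=\mathbf 1_m$, so costs are unit. The last coordinate of $\mu_c$ is $c/C$, which gives the separation.

A play with a nonzero context has a Bernoulli reward. Its mean is $1/2+\epsilon$ if the play is *good* and $1/2$ otherwise, where $\epsilon\le1/4$. The KL divergence between these two laws is at most $4\epsilon^2$ in either direction.

We may assume that the algorithm never plays a zero context and makes at most $B$ plays. In each construction, a good play is available with probability at least $B/T$ per period. Thus $\mathrm{OPT}=(1/2+\epsilon)B$. If $M_+$ is the number of good plays, the expected regret is at least
$$\epsilon\,(B-\mathbb EM_+).\tag{9}$$

*The term $\min\{m/p,KT/B\}$.* Let
$$J=\min\{m-1,\lfloor pKT/(2B)\rfloor\}\ge1,$$
and let each context be uniform on $e_1,\dots,e_J$. Fix $\lfloor1/p\rfloor\ge2$ disjoint sets of $pK$ arms.

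In instance $(i,j)$, the $i$-th set is cluster 1. The remaining arms form $C-1$ clusters of at least $pK$ arms each. A play is good exactly when its arm is in cluster 1 and its context is $e_j$. Such a play is available with probability
$$1-(1-1/J)^{pK}\ge\tfrac12\min\{1,pK/J\}\ge B/T .$$
The number of instances is
$$L=\lfloor1/p\rfloor J\ge\max\Big\{2,\ \tfrac18\min\{m/p,\ KT/B\}\Big\}.$$

Consider the reference law in which all these rewards have mean $1/2$. Under it, some pair $(i,j)$ receives at most $B/L$ plays in expectation. By the chain rule, the divergence from the reference law to instance $(i,j)$ is at most $4\epsilon^2B/L$. Pinsker's inequality gives, on that instance,
$$\mathbb EM_+\le B/2+B\sqrt{2\epsilon^2B/L}.$$
With $\epsilon=\min\{1/4,\sqrt{L/(32B)}\}$ this is at most $3B/4$. By (9) the regret is $\Omega(\min\{B,\sqrt{LB}\})$.

*The terms $K$ and $m$.* Take cluster sizes that differ by at most one, so each is at least $\lfloor K/C\rfloor\ge pK$. We use $L$ disjoint pairs of *items*. One item of each pair is good, chosen independently and uniformly, and the good plays are the plays of good items. There are two versions.

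- *Items are arms.* The $\lfloor C/2\rfloor$ smallest clusters are good. Their total size $L$ lies in $[K/6,K/2]$, and they are filled with the good arm of each pair. Each context is $e_1$ with probability $\beta$ and zero otherwise, where $1-(1-\beta)^L=B/T$.

- *Items are coordinates.* Here $m\ge3$ and $L=\lfloor(m-1)/2\rfloor\ge m/4$. All clusters have the same good coordinates. A context equals each of $e_1,\dots,e_{2L}$ with probability $\beta$ and is zero otherwise, where $1-(1-L\beta)^K=B/T$. This is a distribution because $L\beta\le B/T\le1/2$.

In both versions a good play is available with probability $B/T$. Since $-\ln(1-B/T)\le2B/T$, each item is available with the same probability $\rho\le2B/(LT)$.

Fix a pair and the choices in all other pairs. The two remaining instances differ only on plays of that pair, and the expected number of these is at most $2\rho T$. Their divergence is therefore at most $16\epsilon^2B/L$. With $\epsilon=\min\{1/4,\sqrt{L/(128B)}\}$, their total variation distance is at most $1/4$.

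The expected number of plays of an item is $\rho\sum_t\mathbb E\varphi_t$. Here $\varphi_t\in[0,1]$ is the probability of playing the item, given the history and given that it is available. This is the same function of the history in both instances. So the expected number of plays of the item differs between the two instances by at most $\rho T/4$.

Let $M_-$ count the plays of the bad members of the pairs. Averaging over the instances and summing over the pairs gives
$$\mathbb E[M_+-M_-]\le L\rho T/4\le B/2 .$$
Since $M_++M_-\le B$, we obtain $\mathbb EM_+\le3B/4$. By (9), some instance has regret $\Omega(\min\{B,\sqrt{LB}\})$.

When $m=2$ the second version is not needed, because $m\le K$. The largest of the three bounds proves the theorem. ∎

### E.2 Proof of Corollary 6.2

Under either condition, $K+m+\min\{m/p,KT/B\}=\Omega(D)$, so Theorem 6.1 gives the lower bound. For the upper bound, apply Theorem 5.2 with $H=B$. The regret never exceeds $\mathrm{OPT}\le B$, so the failure event adds $O(B/T)=O(1)$ to its expectation. ∎

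### E.3 Proof of Proposition 6.3

Put $K/2-1$ arms in cluster 1 and give them context zero in every period. Give the other $K/2+1$ arms contexts uniform on $e_1,\dots,e_{m-1}$. One unknown arm among these completes cluster 1, and the rest form cluster 2. Cluster 1 is good on one unknown coordinate.

A good play is available with probability $1/(m-1)\ge B/T$. The first argument of Section E.1 now applies with $L=(K/2+1)(m-1)$. ∎
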